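# The Multiple-Sets Split Feasibility Problem and Its Optimal Deterministic Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Censor, Elfving, Kopf and Bortfeld treat the multiple-sets split feasibility problem by minimizing a weighted sum of squared distances to $m$ closed convex sets. Their algorithm projects onto every set in every iteration. We give an algorithm that visits the sets one at a time, in a prescribed order. With suitable coefficients, its worst-case error is exactly the least possible for a deterministic method that uses this order. We then optimize the order. Let $L_1,\dots,L_m$ be the weights, those of the image space being multiplied by a known bound on the squared norm of the matrix, and let $R$ bound the initial distance to a minimizer. After $K\ge 2m$ projections onto these sets, the optimal deterministic error is $(\sum_i L_i^{1/3})^3R^2/K^2$ up to absolute constants, even if the order may be chosen adaptively. For equal $L_i$ and feasible problems we also find the leading constant. A restarted version converges to the minimizer nearest to the starting point, whenever a minimizer exists. The lower bounds are worst cases over all dimensions and do not cover randomized methods.

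## 1 Introduction

In this introduction we recall the multiple-sets split feasibility problem and its basic convergence theorem, review what is known about the cost of solving it, and state our results. Our measure of cost is the number of projections onto individual sets. We report no computations and make no claims about running times.

### 1.1 The problem and its proximity function

Let $\Omega, C_1,\dots,C_t\subseteq \mathbb R^N$ and $Q_1,\dots,Q_r\subseteq\mathbb R^M$ be nonempty closed convex sets, and let $A$ be a real $M\times N$ matrix. One seeks $x\in\Omega$ with $x\in C_i$ for all $i$ and $Ax\in Q_j$ for all $j$. Such a point need not exist, so Censor, Elfving, Kopf and Bortfeld [5] minimize over $\Omega$ the proximity function

$$p(x)=\frac12\sum_{i=1}^t\alpha_i\,d(x,C_i)^2+\frac12\sum_{j=1}^r\beta_j\,d(Ax,Q_j)^2. \tag{1}$$

Here $d$ is the Euclidean distance and all weights are positive. We write $p^*$ for the minimum, when it is attained, and call the problem *feasible* if $p^*=0$.

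Throughout, $\rho>0$ is a known upper bound on the spectral radius of $A^TA$, and $m=t+r\geq1$. We put

$$L_i=\alpha_i\ \ (i\le t),\qquad L_{t+j}=\rho\beta_j,\qquad L=\sum_{i=1}^m L_i,\qquad \Gamma=\sum_{i=1}^m L_i^{1/3}. \tag{2}$$

The main result of [5], its Theorems 2 and 3, concerns the iteration $x^{k+1}=P_\Omega(x^k-s\nabla p(x^k))$, which extends Byrne's CQ-algorithm [3]. For $0<s<2/L$ it converges to a minimizer, provided that there is one.

### 1.2 Projection methods and their cost

Later work on split feasibility covers Hilbert spaces (Xu [18]), stepsizes that avoid the matrix norm (López et al. [13]) and more general models (Censor and Dey [4], Dey, Gibali and Reich [7]). Combettes and Glaudin [6] prove convergence when only some of the operators are activated in each iteration.

Let $R$ bound the distance from $x^0$ to a minimizer. After $k$ iterations with $s=1/L$, the method of [5] has error $p(x^k)-p^*=O(LR^2/k)$. FISTA [2] has error at most $2LR^2/(k+1)^2$. OptISTA, due to Jang, Das Gupta and Ryu [10], has error at most $LR^2/(k+1)^2$, and is exactly optimal for a general smooth convex function known through its gradients. A gradient of $p$ costs $m$ projections. In terms of the number $K$ of projections, the best of these bounds is therefore about

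$$m^2LR^2/K^2. \tag{3}$$

Evaluating different terms at different rates is an established idea. Lan and Ouyang [12] do so for two smooth terms, and Kovalev and Borodich [11] nest such a construction over several terms. Closest in spirit to our algorithm is the primal-dual method of Zhang and Jaillet [19], whose dual blocks have individual update rates. For feasible problems their estimates may well lead to upper bounds of the same order as ours.

On the other side, Woodworth and Srebro [17] show that the order (3) is optimal for deterministic minimization of sums of equally smooth functions. Randomized methods can do better in expectation [1, 17]. We know of no earlier determination of the deterministic complexity for arbitrary weights, or of the exact optimal error for an arbitrary order of visits to many sets.

### 1.3 The optimal number of projections

We prove the following, with no regularity assumption on the sets.

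* Each set can be given its own budget. With $n_i\ge1$ projections onto the $i$-th set, the error is at most $\frac{\pi^2}{32}R^2\sum_iL_i/n_i^2$, for feasible and infeasible problems alike (Theorem 3).
* For every prescribed order of projections, the least worst-case error of a deterministic method is the value of an explicit convex program. Our algorithm attains this value whenever it is finite (Theorem 7).
* For $K\ge2m$, the least worst-case error of a deterministic method, with adaptive order allowed, is $\Gamma^3R^2/K^2$ up to absolute constants. For equal $L_i$ and feasible problems it is asymptotic to $(m^2+2)LR^2/(24K^2)$ as $K/m\to\infty$ (Theorem 8).
* If a minimizer exists, a restarted version converges to the minimizer nearest to $x^0$, with errors of this optimal order (Theorem 4).

Here $K$ counts projections onto the sets $C_i$ and $Q_j$. Our algorithms also use $O(K)$ projections onto $\Omega$. The worst cases are taken over all dimensions.

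Hölder's inequality gives $\Gamma^3\le m^2L$, and the ratio of the two sides is unbounded. For example, if $L_i=i^{-3}$, then the factor $m^2L\ge m^2$ in (3) is replaced by $\Gamma^3\le(1+\log m)^3$. No method that projects once onto every set in each iteration can achieve this gain (Remark 9).

Several of our tools are borrowed. The lifting that removes the matrix is that of O'Connor and Vandenberghe [15]. The two-sequence form of the algorithm resembles accelerated coordinate descent [9]. The lower bounds use the resisting oracle of Nemirovsky and Yudin [14], and matching a method to a hard instance by duality follows the performance estimation literature [8, 10].

Section 2 contains the algorithm and its analysis, and Section 3 treats unequal projection costs. Auxiliary results are in the Appendix.

## 2 A Projection Algorithm with Arbitrary Control

### 2.1 The algorithm

We first place all sets in one space, $\mathcal H=\mathbb R^N\times\mathbb R^M$. Let $B=A/\sqrt\rho$, $G=(I-BB^T)^{1/2}$ and $Q_j'=Q_j/\sqrt\rho$. Define

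$$S_0=\Omega\times\{0\},\qquad S_i=C_i\times\mathbb R^M\ \ (1\le i\le t),\qquad S_{t+j}=\{(x,\xi)\mid Bx+G\xi\in Q_j'\}.$$

The matrix $[B\ \ G]$ has orthonormal rows, so (A2) of the Appendix gives

$$p(x)=\frac12\sum_{i=1}^mL_i\,d\big((x,0),S_i\big)^2. \tag{4}$$

It also gives

$$P_{S_{t+j}}(x,Gu)=\big(x+B^T\delta,\ G(u+\delta)\big),\quad\text{where }\ \delta=P_{Q'_j}(c)-c,\quad c=B(x-B^Tu)+u.$$

All vectors generated below have the form $(x,Gu)$ and can be stored as $(x,u)$, so $G$ is never computed. A projection onto $S_i$ costs one projection onto the corresponding original set. For $i>t$ it also costs three products with $A$ or $A^T$.

A *control* is a sequence $i_1,\dots,i_n$ in $\{0,1,\dots,m\}$, where $0$ stands for $\Omega$. Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. A *schedule* for the control is a sequence $\phi^0,\dots,\phi^n\in[0,1]^{m+1}$ with

$$\phi^0=(1,\dots,1),\qquad \phi^k=\phi^{k-1}-\omega_ke_{i_k},\qquad \omega_k\ge0.$$

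It is *complete* if $\phi^n_0=0$. The algorithm will implicitly average the points it finds in each set, and $\phi_i^k$ is the part of the $i$-th average that is still unassigned after $k$ steps.

For $1\le\lambda<\infty$ and $a,z\in[0,1]$, let

$$f_\lambda(a,z)=\sup_{b\in\mathbb R}\big\{(z-ab)^2-\lambda(1-b)^2\big\}=\frac{\lambda(a-z)^2}{\lambda-a^2}. \tag{5}$$

When $\lambda=a=1$, the fraction means $0$ if $z=1$ and $+\infty$ otherwise. We also put $f_\infty(a,z)=(a-z)^2$. The *width* of a schedule is

$$\mu_\lambda(\phi)=\max_{0\le k\le n}\ \sum_{i=1}^mL_i\,f_\lambda(\phi^k_i,\phi^k_0). \tag{6}$$

The value $\lambda=1$ serves for general problems, and large $\lambda$ serves for feasible ones.

Matrices of order $m+1$ act blockwise on $w=(w_0,\dots,w_m)\in\mathcal H^{m+1}$, and we write $\|w\|_H^2=\sum_{i,j}H_{ij}\langle w_i,w_j\rangle$. Let $\Lambda$ be the symmetric matrix with

$$\|w\|^2_\Lambda=\sum_{i=1}^mL_i\|w_i-w_0\|^2.$$

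Given a complete schedule and a finite $\lambda\geq 1$ with $\mu=\mu_\lambda(\phi)<\infty$, put

$$\Phi_k=\operatorname{diag}(\phi^k),\qquad H_k=\mu\,e_0e_0^T+\lambda\Lambda-\Phi_k\Lambda\Phi_k.$$

**Algorithm 1**

**Initialization:** *Take any $x^0\in\mathbb R^N$ and set $w_j^0=v_j^0=(x^0,0)$ for $j=0,\dots,m$.*

**Iterative step:** *For $k=1,\dots,n$, let $i=i_k$. If $\omega_k=0$, change nothing. Otherwise let $h\in\mathbb R^{m+1}$ be the least-norm minimizer of $h^TH_{k-1}h$ subject to $h_i=1$, and let $\eta$ be the minimal value. Put $\kappa=\eta+\omega_k(\Lambda\Phi_{k-1}h)_i$ and compute*

$$y^k=P_{S_i}\Big(w_i^{k-1}-\frac{\omega_k}{\kappa}(\Lambda v^{k-1})_i\Big),\qquad d^k=y^k-w_i^{k-1}, \tag{7}$$

$$w_j^k=w_j^{k-1}+h_jd^k,\qquad v_j^k=v_j^{k-1}+\phi_j^{k-1}h_jd^k\qquad(j=0,\dots,m). \tag{8}$$

**Output:** *The $\mathbb R^N$-component $\hat x$ of $v_0^n$.*

The scalars depend only on the $L_i$, the schedule and $\lambda$, so they can be computed in advance.

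### 2.2 Convergence analysis

We first bound the error by the width. We then construct schedules of small width, and finally turn the estimate into a convergent sequence.

**Theorem 2** *Let $\phi$ be a complete schedule, let $1\le\lambda<\infty$, and assume that $\mu=\mu_\lambda(\phi)<\infty$. Then*

*(i) Algorithm 1 is well defined, with $\eta\ge0$ and $\kappa>0$ whenever $\omega_k>0$;*

*(ii) its output lies in $\Omega$ and satisfies*

$$p(\hat x)\le\lambda\,p(x)+\frac\mu2\|x-x^0\|^2\qquad\text{for all }x\in\Omega. \tag{9}$$

**Proof.** (i) For $h\in\mathbb R^{m+1}$ we have

$$h^TH_kh=\mu h_0^2+\sum_{j=1}^mL_j\big[\lambda(h_0-h_j)^2-(\phi_0^kh_0-\phi_j^kh_j)^2\big].$$

This is nonnegative when $h_0=0$, because $\lambda\ge1\geq\phi^k_j$. It is nonnegative when $h_0=1$, by (5) and (6). Hence every $H_k$ is positive semidefinite. The minimum defining $h$ is therefore attained, $\eta\ge0$, and $H_{k-1}h=\eta e_i$.

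Since $\Phi_kh=\Phi_{k-1}h-\omega_ke_i$, we have

$$h^TH_kh=\eta+2\omega_k(\Lambda\Phi_{k-1}h)_i-\omega_k^2\Lambda_{ii}.$$

Thus $2\kappa=\eta+h^TH_kh+\omega_k^2\Lambda_{ii}>0$.

(ii) Fix $w\in S_0\times\dots\times S_m$ and define

$$Z^k=v^k+\Phi_k(w-w^k),\qquad F_k=\mu\|w_0-(x^0,0)\|^2+\lambda\|w\|_\Lambda^2-\|Z^k\|^2_\Lambda.$$

We show by induction that

$$F_k\ge\|w-w^k\|_{H_k}^2. \tag{10}$$

For $k=0$ equality holds, because $Z^0=w$ and $\Lambda w^0=0$. A step with $\omega_k=0$ changes nothing. Consider a step with $\omega_k>0$, and put $i=i_k$ and $u=w-w^k$. By (8), $w_i^k=y^k$ and

$$Z^{k-1}=v^k+\Phi_{k-1}u,\qquad Z^k=v^k+\Phi_ku. \tag{11}$$

Expanding the squares gives

$$F_k-F_{k-1}=2\omega_k\langle(\Lambda v^k)_i,u_i\rangle+\|u\|^2_{H_k}-\|u\|^2_{H_{k-1}}.$$

The induction hypothesis and $H_{k-1}h=\eta e_i$ give

$$F_{k-1}\ge\|w-w^{k-1}\|^2_{H_{k-1}}=\|u\|_{H_{k-1}}^2+2\eta\langle d^k,u_i\rangle+\eta\|d^k\|^2.$$

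By (8) we also have $\eta d^k+\omega_k(\Lambda v^k)_i=\kappa d^k+\omega_k(\Lambda v^{k-1})_i$. Adding the last two displays, we obtain

$$F_k\ge\|u\|_{H_k}^2+2\kappa\Big\langle y^k-w_i^{k-1}+\frac{\omega_k}\kappa(\Lambda v^{k-1})_i,\ w_i-y^k\Big\rangle.$$

The inner product is nonnegative by (7) and (A1), since $w_i\in S_i$. This proves (10), and in particular $F_n\ge0$.

By (11), step $k$ adds $\omega_k(y^k-w_{i_k})$ to the component $i_k$ of $Z$ and leaves the others unchanged. Hence

$$Z_j^n=\phi_j^nw_j+\sum_{k:\ i_k=j,\ \omega_k>0}\omega_ky^k.$$

This is a convex combination of points of $S_j$, so $Z^n_j\in S_j$. Completeness gives $Z_0^n=v_0^n$, and therefore $v_0^n=(\hat x,0)$ with $\hat x\in\Omega$. By (4), $2p(\hat x)\le\|Z^n\|^2_\Lambda$.

Finally, choose $w_0=(x,0)$ and $w_j=P_{S_j}(w_0)$. Then $\|w\|_\Lambda^2=2p(x)$, and $F_n\ge0$ yields (9). ■

**Theorem 3** *For any positive integers $n_1,\dots,n_m$ there are a control and a schedule with the following properties. Algorithm 1, with $\lambda=1$, projects $n_i$ times onto the $i$-th set and at most $\sum_in_i$ times onto $\Omega$. For all $x\in\Omega$,*

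$$p(\hat x)-p(x)\ \le\ \frac{\|x-x^0\|^2}2\sum_{i=1}^mL_i\tan^2\frac{\pi}{4n_i+2}\ \le\ \frac{\pi^2}{32}\|x-x^0\|^2\sum_{i=1}^m\frac{L_i}{n_i^2}. \tag{12}$$

**Proof.** Put $\theta_i=\pi/(4n_i+2)$ and

$$\tau_{i,l}=\frac{\cos((2l-1)\theta_i)}{\cos\theta_i},\qquad l=1,\dots,n_i+1.$$

For each $i$ these numbers decrease from $1$ to $0$. List the pairs $(i,l)$ with $l\le n_i$ in nonincreasing order of $\tau_{i,l}$. For each pair in turn, lower $\phi_0$ to $\tau_{i,l}$ unless it is already there, and then lower $\phi_i$ to $\cos(2l\theta_i)$. At the end lower $\phi_0$ to $0$. The first pair requires no change of $\phi_0$, so the counts are as stated.

While $\phi_i=1$ we have $\phi_0=1$, and $f_1(\phi_i,\phi_0)=0$. While $\phi_i=\cos(2l\theta_i)$ with $l\ge1$, the number $\phi_0$ lies between $\tau_{i,l+1}$ and $\tau_{i,l}$. These two endpoints equal

$$\cos(2l\theta_i)\mp\tan\theta_i\,\sin(2l\theta_i).$$

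Thus $f_1(\phi_i,\phi_0)\le\tan^2\theta_i$ at all times, and Theorem 2 gives the first inequality. The second follows from $\sin\theta\le\theta$ and $\cos\theta\ge1-2\theta/\pi$, which imply $\tan\theta_i\le\pi/(4n_i)$. ■

Theorem 3 concerns a run of fixed length. To obtain a convergent sequence we combine it with the classical device of following a Tikhonov path. For $\ell=1,2,\dots$, let

$$\varepsilon_\ell=\frac{5\Gamma^3}{4^\ell m^2},\qquad p_\ell(x)=p(x)+\frac{\varepsilon_\ell}2\|x-x^0\|^2.$$

This is a proximity function with one more set, the singleton $\{x^0\}$. Let $x^\ell$ be the output of the algorithm of Theorem 3 for $p_\ell$, started at $x^{\ell-1}$. We use the budget $2$ for the singleton and $n_i=\lceil2^\ell mL_i^{1/3}/\Gamma\rceil$ for the other sets.

**Theorem 4** *Assume that $p$ has a minimizer over $\Omega$. Let $x^\dagger$ be the minimizer nearest to $x^0$, and let $R=\|x^\dagger-x^0\|$. Then $x^\ell\to x^\dagger$, and for $\ell\geq1$,*

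$$p(x^\ell)-p^*\le113\,\Gamma^3R^2/K_\ell^2,$$

*where $K_\ell$ is the total number of projections onto the sets $C_i$ and $Q_j$ in the first $\ell$ runs.*

**Proof.** Let $u^\ell$ minimize $p_\ell$ over $\Omega$, and put $u^0=x^0$. From $p_\ell(u^\ell)\le p_\ell(x^\dagger)$ we get $\|u^\ell-x^0\|\le R$ and $p(u^\ell)\le p^*+\varepsilon_\ell R^2/2$. Every cluster point of $\{u^\ell\}$ is thus a minimizer within distance $R$ of $x^0$. Hence $u^\ell\to x^\dagger$.

Our choices give $\frac{\pi^2}{16}\sum_iL_i/n_i^2\le\varepsilon_\ell/8$, and $\tan^2(\pi/10)<1/8$. Strong convexity and (12) therefore yield

$$\frac{\varepsilon_\ell}2\|x^\ell-u^\ell\|^2\le p_\ell(x^\ell)-p_\ell(u^\ell)\le\frac{\varepsilon_\ell}8\|x^{\ell-1}-u^\ell\|^2. \tag{13}$$

It follows that

$$\|x^\ell-u^\ell\|\le\tfrac12\|x^{\ell-1}-u^{\ell-1}\|+\tfrac12\|u^{\ell-1}-u^\ell\|.$$

The last norm is at most $2R$ and tends to zero, so the same holds for $\|x^\ell-u^\ell\|$. This proves convergence, and also shows that $\|x^{\ell-1}-u^\ell\|\le4R$. By (13),

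$$p(x^\ell)\le p_\ell(x^\dagger)+2\varepsilon_\ell R^2=p^*+\tfrac52\varepsilon_\ell R^2.$$

The estimate follows because $K_\ell\le m\sum_{j=1}^\ell(2^j+1)\le3m2^\ell$. ■

**Remark 5** *With all $n_i=1$, the algorithm of Theorem 3 is one step of the method of [5] with $s=3/(2L)$. Indeed, its first $m$ steps have $h=e_i$ and project $(x^0,0)$ onto the sets $S_i$. Its last step has $h=(1,\frac23,\dots,\frac23)$, $\eta=0$ and $\kappa=2L/3$.*

*In general, (8) need not be carried out for every $j$ at every step. For $j\notin\{0,i\}$, the equation $(H_{k-1}h)_j=0$ reads $(\lambda-\phi_j^2)h_j=(\lambda-\phi_j\phi_0)h_0$, with $\phi=\phi^{k-1}$, and $h_j=0$ in the degenerate case $\lambda=\phi_j=1$. Since $\phi_j$ is constant between visits, $w_j$ and $v_j$ can be recovered from the running sums of $h_0d^k$ and $\phi_0h_0d^k$. The vector $(\Lambda v)_0$ changes by a multiple of $d^k$. Thus a bounded number of vector operations per step suffices, with $O(m)$ stored vectors.*

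### 2.3 Optimality

Fix $t$, $r$, the weights, $\rho$ and $R>0$. We consider all problems with these data, in all dimensions, that have a minimizer within distance $R$ of $x^0$.

A *deterministic method* knows these data, $A$ and $x^0$, but not the sets. In each *call* it names one of the $m+1$ sets and a point, and receives the projection. Both choices may depend arbitrarily on earlier answers. The number of calls has a bound independent of the dimensions, and the method must return a point $\hat x\in\Omega$. Its *error* is the supremum of $p(\hat x)-p^*$ over the problems considered. The sets named during a run form a control.

We show that, on a suitable problem, the output of any such method is described by a schedule. A *marker* $a$ consists of a time $k_a\in\{0,\dots,n\}$, a mass $\nu_a>0$, and real numbers $b_{a0}=1,b_{a1},\dots,b_{am}$. A *marking rule* attaches a bounded number of markers to every control that the method can produce, subject to three conditions:

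* the total mass is at most $1$;
* some marker has time $n$;
* for $1\le k\le n$, the markers with time $k-1$ depend only on $i_1,\dots,i_k$.

**Lemma 6** *Given a deterministic method and a marking rule, there are a problem and a complete schedule $\phi$, for the control produced on that problem, such that*

$$p(\hat x)=\frac{R^2}2\sum_a\nu_a\sum_{i=1}^mL_i\big(\phi_0^{k_a}-b_{ai}\phi_i^{k_a}\big)^2,\qquad p^*\le\frac{R^2}2\sum_a\nu_a\sum_{i=1}^mL_i(1-b_{ai})^2. \tag{14}$$

**Proof.** Let $M=N$ exceed the largest possible number of calls plus the largest possible number of markers. Take $A=\sqrt\rho\,I$ and $x^0=0$. Given a control and orthonormal vectors $\zeta_a$, one for each marker, define the polytopes

$$D_i=\Big\{R\sum_a\sqrt{\nu_a}\,b_{ai}\,\phi_i^{k_a}\zeta_a\ \Big|\ \phi\text{ is a schedule}\Big\},\qquad i=0,\dots,m.$$

Set $\Omega=D_0$, $C_i=D_i$ and $Q_j=\sqrt\rho\,D_{t+j}$. Then $p(x)=\frac12\sum_iL_i\,d(x,D_i)^2$, and every call amounts to a projection onto some $D_i$. The set $\Omega$ is compact and lies in the ball of radius $R$ about $x^0$, so the problem belongs to our class.

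We determine the control and the vectors while the method runs. On receiving call $k$, choose the $\zeta_a$ with $k_a=k-1$ orthogonal to all earlier vectors and all points submitted so far. Let $\Pi_k$ be the orthogonal projector onto the span of the $\zeta_a$ with $k_a<k$. The set $\Pi_kD_{i_k}$ is already determined, and we answer with the projection onto it. When the method stops, choose the $\zeta_a$ with $k_a=n$ in the same way, and orthogonal also to $\hat x$.

These answers are correct for the final sets. The coordinate $\phi_{i_k}$ is allowed to drop to zero at step $k$, so $\Pi_kD_{i_k}\subseteq D_{i_k}$. The point $c$ submitted in call $k$ is orthogonal to every $\zeta_a$ with $k_a\ge k$. Hence, for $y\in D_{i_k}$,

$$\|c-y\|^2=\|c-\Pi_ky\|^2+\|y-\Pi_ky\|^2.$$

The point of $D_{i_k}$ nearest to $c$ therefore lies in $\Pi_kD_{i_k}$.

Now represent $\hat x\in D_0$ by a sequence $\phi_0$, and represent $P_{D_i}(\hat x)$ by a sequence $\phi_i$ for each $i\geq1$. The coordinates of a schedule are constrained independently, so together these sequences form a schedule. It is complete because $\hat x$ is orthogonal to some $\zeta_a$ with $k_a=n$. This gives the equality in (14). The constant schedule $\phi^k=(1,\dots,1)$ provides a point in each $D_i$, and these points give the inequality. ■

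For a control that contains $0$, let $\mu_\lambda^*$ be the minimum of $\mu_\lambda(\phi)$ over its complete schedules. These schedules form a nonempty polytope, on which $\mu_\lambda$ is convex and lower semicontinuous by (5). The minimum is thus attained, although $\mu_1^*$ may be $+\infty$.

**Theorem 7** *Fix a control in which each index $i$ occurs $n_i$ times, with $n_0\ge1$. Consider the deterministic methods that follow this control.*

*(i) The least error is $\frac12\mu_1^*R^2$. If it is finite, Algorithm 1 attains it with $\lambda=1$ and a minimizing schedule.*

*(ii) On feasible problems, the infimum of the errors is $\frac12\mu_\infty^*R^2$.*

*(iii) We have*

$$\mu_1^*\ge\mu_\infty^*\ge\max\Big\{\frac13\sum_{i=1}^m\frac{L_i}{(2n_i+1)^2},\ \frac{L}{4n_0^2}\Big\}.$$

**Proof.** (i) Theorem 2 gives the upper bound. For the lower bound, let $\mu'<\mu_1^*$. By (5), $\mu_1(\phi)$ is the supremum over $k$ and $b\in\mathbb R^m$ of the continuous convex functions

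$$q_{k,b}(\phi)=\sum_{i=1}^mL_i\big[(\phi_0^k-b_i\phi_i^k)^2-(1-b_i)^2\big].$$

By compactness, finitely many of them have a maximum that exceeds $\mu'$ on all complete schedules. By Proposition 10, so does some convex combination $\sum_a\nu_aq_{k_a,b_a}$.

Discard the terms of zero mass, and mix in a small positive multiple of $q_{n,(1,\dots,1)}$. The strict inequality persists, and the terms now define a marking rule. Lemma 6 gives a problem with $p(\hat x)-p^*>\mu'R^2/2$.

(ii) For $\lambda>1$ we have $f_\lambda\le\frac\lambda{\lambda-1}f_\infty$. Apply (9) with $p(x)=0$ and let $\lambda\to\infty$ to get the upper bound. For the lower bound, repeat the argument of (i) with $b=(1,\dots,1)$ only. The resulting problem is feasible by (14).

(iii) The first inequality holds because $f_1\ge f_\infty$. Let $\phi$ be a complete schedule, and let $U_i$ be the set of values taken by $\phi_i$. For each $s\in[0,1]$ there is a step with $i_k=0$ and $\phi_0^k\le s\le\phi_0^{k-1}$. The other coordinates do not move in this step, so convexity gives

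$$\mu_\infty(\phi)\ge\sum_iL_i(\phi_i^k-s)^2\ge\sum_iL_i\,d(s,U_i)^2.$$

The set $U_i$ contains $1$ and at most $n_i$ other points. These points and the midpoints between neighbors cut $[0,1]$ into at most $2n_i+1$ intervals. On each interval, the integral of $d(s,U_i)^2$ is one third of the cube of its length. By convexity,

$$\int_0^1d(s,U_i)^2\,ds\ge\frac1{3(2n_i+1)^2},$$

which gives the first bound. For the second, the triangle inequality gives $\sqrt L\,\omega_k\le2\sqrt{\mu_\infty(\phi)}$ whenever $i_k=0$. These $n_0$ numbers $\omega_k$ sum to $1$. ■

We now let the method choose its control adaptively. Let $E(K)$ be the infimum of the errors of deterministic methods that make at most $K$ calls to the sets $C_i$ and $Q_j$. Calls to $\Omega$ are not charged. Let $E_0(K)$ be the same quantity for feasible problems.

**Theorem 8** *Let $K>m$.*

*(i) There is an absolute constant $c_0>0$ such that, for all weights,*

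$$c_0\,\frac{\Gamma^3R^2}{K^2}\le E_0(K)\le E(K)\le\frac{\pi^2}{32}\,\frac{\Gamma^3R^2}{(K-m)^2}.$$

*(ii) If all $L_i$ are equal, then*

$$\frac{(m^2+2)LR^2}{24\,(K+m)^2}\le E_0(K)\le\frac{(m^2+2)LR^2}{24\,(K+1-m/2)^2}.$$

*Both upper bounds are obtained from Algorithm 1 with at most $K+1$ calls to $\Omega$, the second in the limit $\lambda\to\infty$.*

**Proof.** For the upper bound in (i), use Theorem 3 with $n_i=\lceil(K-m)L_i^{1/3}/\Gamma\rceil$. These budgets sum to at most $K$.

For the upper bound in (ii), let $\chi(u)$ be the point of $[0,1]$ nearest to $1-u/(K+1-m/2)$. For $l=1,\dots,K$, lower $\phi_0$ to $\chi(l-m/2)$. Then lower $\phi_i$ to $\chi(l)$, where $1\le i\le m$ and $i\equiv l\pmod m$. At the end lower $\phi_0$ to $\chi(K+1-m/2)=0$.

After $l$ charged steps, the coordinates $\phi_1,\dots,\phi_m$ are $\chi(l),\dots,\chi(l-m+1)$ in some order. At those times $\phi_0$ is $\chi(l-m/2)$ or $\chi(l+1-m/2)$. Moreover,

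$$\sum_{j=0}^{m-1}(m/2-j)^2=\sum_{j=1}^{m}(m/2-j)^2=\frac{m(m^2+2)}{12}.$$

Since $\chi$ has Lipschitz constant $1/(K+1-m/2)$, we get

$$\mu_\infty(\phi)\le\frac{(m^2+2)L}{12(K+1-m/2)^2},$$

and Theorem 7(ii) applies.

For the lower bounds, use the following marking rule, with all $b_{ai}=1$. Each step $k$ with $i_k\ne0$ receives two markers, at times $k-1$ and $k$, each of mass $1/(2(K+m))$. One further marker, at time $n$, has mass $m/(K+m)$. Lemma 6 gives a feasible problem and a complete schedule with

$$p(\hat x)=\frac{R^2}{2(K+m)}\Big[\sum_{k:\,i_k\ne0}V_k+m\sum_{i=1}^mL_i(\phi_i^n)^2\Big],$$

where

$$V_k=\frac12\sum_{i=1}^mL_i\big[(\phi_i^{k-1}-\phi_0^k)^2+(\phi_i^k-\phi_0^k)^2\big].$$

Regard the charged steps as moves of the vector $(\phi_1,\dots,\phi_m)$. Append $m$ moves that lower its coordinates to zero one at a time, with $\phi_0=0$. The quantity $V$ of each new move is at most $\sum_iL_i(\phi_i^n)^2$.

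We obtain a walk in the sense of the Appendix. It has at most $K+m$ moves, and its energy is at most the expression in square brackets. Lemma 11 gives both lower bounds. Since $K+m\le2K$, one may take $c_0=10^{-10}$. ■

**Remark 9** *We have not tried to optimize $c_0$. For prescribed controls the constants are much closer. Since $\tan(\pi/(4n+2))\le\sqrt3/(2n+1)$ for $n\geq1$, Theorem 7(iii) shows that the first bound in (12) is within a factor $9$ of optimal for every vector of budgets.*

*The method of [5], FISTA and OptISTA all repeat the control $1,\dots,m,0$. By Theorem 7, every deterministic method that does so has error at least $m^2LR^2/(8K^2)$, even on feasible problems. The gain of Theorem 8 over (3) thus cannot be recovered by a better analysis of these methods.*

## 3 Unequal costs in intensity-modulated radiation therapy

In the treatment planning model of [5, Section 3], $x$ is a vector of intensities and $A$ is the dose matrix. Each $Q_j$ restricts the dose in one anatomical structure. The structures differ in size and in importance, so both the weights and the costs of the projections vary from set to set.

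The $j$-th dose term of (1) involves only the submatrix $A_j$ formed by the rows of that structure. Let $\rho_j>0$ bound the spectral radius of $A_j^TA_j$. In the lifting of Section 2.1, give each structure its own auxiliary variable and use $B_j=A_j/\sqrt{\rho_j}$. Then (4) holds with $L_{t+j}=\rho_j\beta_j$. The proofs of Theorems 2–4 use the lifting only through (4), so they remain valid. A visit to a structure now involves only its own rows.

Suppose that a visit to the $i$-th set costs $\gamma_i>0$, including its matrix products and one projection onto $\Omega$. Let the total budget be $W>W_0=\sum_i\gamma_i$, and choose

$$n_i=\Big\lceil\frac{(W-W_0)(L_i/\gamma_i)^{1/3}}{\sum_j(L_j\gamma_j^2)^{1/3}}\Big\rceil.$$

The total cost is at most $W$. If a minimizer lies within distance $R$ of $x^0$, then (12) gives

$$p(\hat x)-p^*\le\frac{\pi^2}{32}\,\frac{\big(\sum_i(L_i\gamma_i^2)^{1/3}\big)^3R^2}{(W-W_0)^2}.$$

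Each constraint is thus visited with a frequency proportional to the cube root of its weight per unit cost. We have not tested this rule on clinical data.

## 4 Conclusions

Projecting onto all sets in every iteration can be far from optimal for the multiple-sets split feasibility problem. For a prescribed control, the best deterministic worst-case error is determined exactly by the least width of a schedule. When the control is free and $K\geq 2m$, cube-root frequencies are optimal up to an absolute constant. Restarting preserves this order and gives convergence to the nearest minimizer, when a minimizer exists. For adaptive controls we have found the leading constant only for equal $L_i$ and feasible problems, and we leave the other cases open.

## Appendix

We collect three standard facts and then prove the combinatorial lemma behind Theorem 8. The projection onto a nonempty closed convex set $S$ satisfies

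$$\langle P_S(c)-c,\ w-P_S(c)\rangle\ge0\qquad\text{for all }w\in S. \tag{A1}$$

Let $T$ be a matrix with $TT^T=I$, and let $S=\{w\mid Tw\in Q\}$ with $Q$ nonempty, closed and convex. Then

$$P_S(w)=w+T^T\big(P_Q(Tw)-Tw\big),\qquad d(w,S)=d(Tw,Q). \tag{A2}$$

Indeed, the displayed point lies in $S$ at distance $d(Tw,Q)$ from $w$. No point of $S$ is closer, because $\|T\|\le1$.

The next statement is a special case of the minimax theorem [16].

**Proposition 10** *For finitely many continuous convex functions $q_a$ on a nonempty compact convex set $\mathcal P$,*

$$\min_{\mathcal P}\max_aq_a=\max_\nu\min_{\mathcal P}\sum_a\nu_aq_a,$$

*where $\nu$ ranges over the probability vectors.*

A *walk* with $n$ moves is a sequence $\xi^0=(1,\dots,1),\ \xi^1,\dots,\ \xi^n=0$ in $\mathbb R^m$, together with real numbers $z_1,\dots,z_n$. Each move is assigned to one coordinate. That coordinate does not increase, and the others stay fixed. The *energy* of the walk is $V=\sum_lV_l$, where

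$$V_l=\frac12\sum_{i=1}^mL_i\big[(\xi_i^{l-1}-z_l)^2+(\xi_i^l-z_l)^2\big].$$

**Lemma 11** *Every walk satisfies $nV\ge10^{-9}\,\Gamma^3$. If all $L_i$ are equal, then $nV\ge(m^2+2)L/12$.*

**Proof.** We begin with equal weights. Let $x_1\ge\dots\ge x_m$ and $y_1\ge\dots\ge y_m$ be the sorted coordinates before and after move $l$. Only one coordinate is lowered, so $y_j\ge x_{j+1}$ for $j<m$. Put $\Delta_j=2j(m-j)-(m-2j)$. Summation by parts gives

$$\sum_{j=1}^m\big[(m-2j+2)(x_j-z_l)+(m-2j)(y_j-z_l)\big]=\sum_{j=1}^m\Delta_j(x_j-y_j)+\sum_{j=1}^{m-1}2j(m-j)(y_j-x_{j+1}).$$

The last sum is nonnegative. With $\Delta=m(m^2+2)/3$, we have $\sum_j\Delta_j=\Delta$, and the squares of the $2m$ coefficients on the left sum to $2\Delta$. By the Cauchy–Schwarz inequality,

$$\sum_j\Delta_j(x_j-y_j)\le2\sqrt{\Delta mV_l/L}.$$

When we sum over the moves, the left side telescopes to $\Delta$. Hence $\Delta\le2\sqrt{\Delta m\,nV/L}$, which is the second assertion.

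For general weights we proceed in four steps.

*Step 1: groups.* Renumber so that $L_1\ge\dots\ge L_m$. For integers $g\ge0$ with $2^g\le m$, let group $g$ consist of the indices $i$ with $2^{g-1}<i\le2^g$. Let $m_g\ge2^{g-1}$ be its size, and put

$$a_g=m_gL_{2^g},\qquad T_g=\sum_{g'\ge g}a_{g'},\qquad q_g=\lceil m_g/4\rceil\ge2^g/8.$$

Monotonicity of the weights gives

$$\Gamma\le\sum_g2^gL_{2^g}^{1/3}\le2^{1/3}\sum_g(4^gT_g)^{1/3}.$$

Let $\mathcal G$ be the set of groups with $T_g\le2a_g$. It contains the last group. If $g\notin\mathcal G$, then $T_g<2T_{g+1}$, and so $4^gT_g<\frac12\,4^{g+1}T_{g+1}$. Summing geometric series shows that the last sum is at most $(1-2^{-1/3})^{-1}<5$ times its part over $\mathcal G$. For $g\in\mathcal G$ we have $4^gT_g\le128\,a_gq_g^2$. Therefore

$$\Gamma^3\le32000\Big(\sum_{g\in\mathcal G}(a_gq_g^2)^{1/3}\Big)^3. \tag{A3}$$

*Step 2: phases.* Append idle moves with $z_l=0$ so that the number of moves assigned to each group $g$ is a multiple of $q_g$. This leaves $V$ unchanged. It adds fewer than $m\le n$ moves, so there are now at most $2n$.

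Split the moves of group $g$, in order, into *phases* of $q_g$ moves. Call the $\lceil m_g/2\rceil$-th largest coordinate of the group its *median*. During a phase the median falls from a value $J^+$ to a value $J^-$, and the intervals $J=[J^-,J^+]$ of the successive phases tile $[0,1]$.

At the start of the phase at least $m_g/2$ coordinates of the group are $\ge J^+$. At its end at least $m_g/2$ are $\le J^-$. Since $q_g-1<m_g/4$ and coordinates never increase, two facts follow:

* in every state before the last move of the phase, at least $m_g/4$ coordinates of the group are $\ge J^+$;
* in every state after the first move of the phase, at least $m_g/4$ coordinates of the group are $\le J^-$.

Let $l$ be a move of the phase, and let $s\in J$. Apply the first fact to $\xi^{l-1}$ if $z_l\le s$, and the second to $\xi^l$ otherwise. This gives

$$V_l\ge a_g(z_l-s)^2/8. \tag{A4}$$

Apart from finitely many points, each $s\in[0,1]$ is interior to exactly one interval of group $g$. Let $h_g(s)$ be the length of that interval, and let $\delta_g(s)$ be the distance from $s$ to its nearer endpoint. Every state $\xi$ of the walk is covered by at least one of the two facts, so

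$$L_{2^g}\sum_{i\text{ in group }g}(\xi_i-s)^2\ge a_g\,\delta_g(s)^2/4. \tag{A5}$$

*Step 3: the energy of one move.* Let $g\in\mathcal G$, let $l$ be a move in a phase of group $g$, and let $s$ lie in the interval of that phase. Consider the coordinates of $\xi^{l-1}$ and $\xi^l$ in all groups $g'\ge g$, with weights $L_{2^{g'}}/2$. Their total weight is $T_g\le2a_g$. The triangle inequality in this weighted norm, together with (A5) and (A4), gives

$$\frac12\Big(\sum_{g'\ge g}a_{g'}\delta_{g'}(s)^2\Big)^{1/2}\le\sqrt{V_l}+\sqrt{2a_g}\,|z_l-s|\le5\sqrt{V_l}. \tag{A6}$$

*Step 4: summation.* From now on all group indices range over $\mathcal G$. Define the following functions of $s$:

$$\kappa_g=\frac{q_g}{h_g},\qquad\sigma_g=\sum_{g'\le g}\kappa_{g'},\qquad\sigma=\sum_g\kappa_g,\qquad F=\sum_g\sigma_ga_g\delta_g^2=\sum_g\kappa_g\sum_{g'\ge g}a_{g'}\delta_{g'}^2.$$

The integral of $\kappa_g$ is at most the number of moves of group $g$, so $\int_0^1\sigma\le2n$. Next, square (A6), average it over the interval of the phase, and sum over all moves whose interval has positive length. This gives $\int_0^1F\le100V$.

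We have $\kappa_g/\sqrt{\sigma_g}\le2\big(\sqrt{\sigma_g}-\sqrt{\sigma_g-\kappa_g}\big)$, and hence $\sum_g\kappa_g/\sqrt{\sigma_g}\le2\sqrt\sigma$. Hölder's inequality now gives

$$\sum_g(a_gq_g^2)^{1/3}\Big(\frac{\delta_g}{h_g}\Big)^{2/3}=\sum_g(\sigma_ga_g\delta_g^2)^{1/3}\Big(\frac{\kappa_g}{\sqrt{\sigma_g}}\Big)^{2/3}\le(4F\sigma)^{1/3}.$$

Integrate over $[0,1]$ and apply Hölder's inequality once more on the right. Since

$$\int_0^1(\delta_g/h_g)^{2/3}\,ds=2\int_0^{1/2}u^{2/3}\,du>\frac13,$$

we obtain

$$\Big(\sum_{g\in\mathcal G}(a_gq_g^2)^{1/3}\Big)^3\le27\cdot4\cdot100V\cdot2n=21600\,nV.$$

Together with (A3), this yields $\Gamma^3\le10^9\,nV$. ■
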